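# The Price of Recency in Submodular Maximization with Many Knapsacks and Small Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone submodular maximization under $d$ knapsack constraints (SMDK) over a sliding window models the upkeep of a budgeted summary of recent data. The ratios of existing algorithms for this problem decay with $d$. We ask which ratios are possible when costs are small, the window may be stored, and efficiency is measured by the *overhead*, the amortized work per element and nonzero cost.

We give two deterministic algorithms. SplitWindow has ratio $1-1/\sqrt e-\varepsilon$ and polylogarithmic overhead, for costs at most a small constant times $1/\log d$. For any fixed $\beta\in(1/2,1)$, MixWindow has ratio $1-e^{-\beta}-\varepsilon$ and overhead $\tilde O(d^{\beta/(1-\beta)})$, for costs at most a small constant times $1/\log^2 d$.

For such costs we also prove lower bounds under the randomized Strong Exponential Time Hypothesis. The constant $1-1/\sqrt e\approx0.393$ is optimal for subpolynomial overhead, and the optimal overhead for ratio $1-1/e-\varepsilon$ is $d^{1/(e\varepsilon)\pm O(1)}$. The exponent comes from the exponential integrability of the Hilbert transform.

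## 1 Introduction

A summary of a data stream is often required to be representative, to respect several budgets, and to contain only recent elements. Wang, Li and Tan [19] modeled these requirements as SMDK over a sliding window. For small costs they obtained a ratio of about $1/(1+d)$ in append-only streams and half of that over sliding windows. Their motivation was speed: rerunning a batch algorithm after every arrival is too slow.

Their guarantee contains two losses. The first is the dependence on $d$. In the batch setting, small costs permit a ratio close to $1-1/e$ for any number of knapsacks [3]. The second is the factor of two paid for expiry. We ask whether speed forces either loss. To isolate this question, we let the algorithm store recent elements and charge it only for its work.

The first loss turns out to be avoidable. The second is unavoidable in near-linear time, but it occurs in the exponent: $1-e^{-1}$ becomes $1-e^{-1/2}$. Recovering it costs a power of $d$, which we determine up to an additive constant in the exponent.

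Let $W$ be the window size and $\delta$ the largest cost, with all budgets equal to 1. Costs may be zero, and only nonzero costs are listed in the input. Our contributions are the following.

- SplitWindow has ratio $1-1/\sqrt e-\varepsilon$ and polylogarithmic overhead when $\delta\le c_\varepsilon/\log d$. (Section 4)
- MixWindow has ratio $1-e^{-\beta}-\varepsilon$ and overhead $\tilde O(d^{\beta/(1-\beta)})$ when $\delta\le c_{\beta,\varepsilon}/\log^2d$. Thus the batch ratio can be approached with overhead polynomial in $d$ and polylogarithmic in $W$. (Section 5)
- Under the randomized Strong Exponential Time Hypothesis (SETH), every constant ratio above $1-1/\sqrt e$ needs polynomial overhead. For $\beta>2/3$, ratio $1-e^{-\beta}$ needs an exponent of at least $\beta/(1-\beta)-1$. Both bounds hold for costs as small as those above. (Section 6)
- Without any hypothesis, the exponent $\beta/(1-\beta)$ is optimal for the number of distinct solutions returned per window, among algorithms with polynomial overhead and for every $\beta\in(1/2,1)$. (Section 6)

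Unlike the algorithms of [19], ours use memory near-linear in the size of the window.

## 2 Related Work

We review work on the batch problem, work on streams and dynamic inputs, and the sources of our techniques.

**SMDK in the batch setting.** Kulik et al. [14] obtain $1-1/e-\varepsilon$ for fixed $d$. Azar and Gamzu [3] obtain it for all $d$, with costs $O(\varepsilon^2/\log d)$, by a greedy algorithm with exponential prices. Polynomially many function calls cannot beat $1-1/e$ [16]. Some bound on the costs is needed when $d$ grows, since otherwise the problem contains maximum independent set [5].

**Streams and dynamic inputs.** Yu et al. [21] give ratio $1/(1+2d)-\varepsilon$ in append-only streams. The sliding window ratios of [19] and its journal version [20] are $\Theta(1/d)$. Epasto et al. [8] treat sliding windows under a cardinality constraint. Hajiaghayi et al. [10] obtain $1/2-\varepsilon$ in one pass for one knapsack, and beating $1/2$ takes nearly linear memory [9].

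With no memory limit, Chen and Peng [6] obtain $1-1/e-\varepsilon$ under insertions for a cardinality constraint. Bhattacharya et al. [4] solve partially dynamic packing programs in near-linear total time. Peng and Rubinstein [17] transfer incremental algorithms to sliding windows, but need worst-case update bounds. We know of no earlier sliding window algorithm for SMDK with a ratio independent of $d$ and overhead polynomial in $d$ and $\log W$.

**Techniques.** Our greedy subroutine combines exponential prices [3] with the phases of [4]. It measures loads in an Orlicz norm; see [13] for such norms in online optimization. Comparing past and future averages at many scales appears in Drucker's work on prediction [7], and testing triangular patterns against the Hilbert kernel goes back to [15]. Lemma 3 adapts the classical proof of Zygmund's theorem on conjugate functions [22].

The lower bounds use the protocol of Aaronson and Wigderson [1] in the manner of Abboud et al. [2], and hide an optimal solution as in [16, 18]. The new parts are the sliding window algorithms, the mixing argument that bounds their restarts, and the constructions of Section 6.3.

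## 3 Preliminaries

This section defines the problem, the measure of efficiency, and the norms used by both algorithms.

### 3.1 Submodular Functions and Knapsack Constraints

The function $f$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(X\mid S)=f(X\cup S)-f(S)$; this quantity does not increase as $S$ grows. Nonzero singleton values lie in a known range $[1,\theta]$.

Each element $v$ has a cost vector $c(v)\in[0,\delta]^d$, where $d\ge2$. A set $S$ is *feasible* if every coordinate of $c(S)=\sum_{v\in S}c(v)$ is at most 1.

### 3.2 SMDK over Sliding Windows

Elements $v_1,v_2,\dots$ arrive one at a time. The active window is $A_t=\{v_i:t-W<i\le t\}$, and $\mathrm{OPT}_t$ is the largest value of a feasible subset of $A_t$.

**Definition 1 (Ratio).** An algorithm has ratio $\alpha$ if at every time $t$ it returns a feasible subset of $A_t$ with value at least $\alpha\,\mathrm{OPT}_t$. A randomized algorithm must always return a feasible subset, and must meet the value bound with probability at least $2/3$ for each fixed stream and time.

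**Definition 2 (Overhead).** The *size* of an element is one plus its number of nonzero costs. The overhead of an algorithm is the maximum, over all stream prefixes, of its work divided by the total size of the prefix.

Work counts RAM operations and function calls. An algorithm edits its sets one element at a time, evaluates $f$ on any of them in one call, and returns a pointer to one of them. The notation $\tilde O$ hides factors polynomial in $\log(dW\theta)$ and constants depending on $\beta$ and $\varepsilon$.

Randomized SETH and the sparsification lemma [12] give the following statement, which is the form we use. There is no $\varepsilon>0$ such that, for every fixed clause width and clause density, satisfiability on $n$ variables has a bounded-error algorithm with running time $2^{(1-\varepsilon)n+o(n)}$.

### 3.3 Exponential Norms

Let $w$ be a positive probability vector on $[d]$ and let $\kappa\ge1$. For $u\in\mathbb R^d_{\ge0}$, define

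$$\|u\|_{w,\kappa}=\inf\Big\{s>0:\ \sum_jw_je^{\kappa u_j/s}\le e^\kappa\Big\}.$$

This is the gauge of a convex down-closed set, so it is monotone, homogeneous and subadditive. If $L\ge\kappa+\ln(1/\min_jw_j)$, then

$$\|u\|_{w,\kappa}\le\|u\|_\infty\le(L/\kappa)\|u\|_{w,\kappa}.\tag{1}$$

The Gibbs variational formula states that

$$\Xi(u,s):=\frac s\kappa\ln\sum_jw_je^{\kappa u_j/s}=\max_\pi\Big(\langle\pi,u\rangle-\frac s\kappa\mathrm{KL}(\pi\|w)\Big).\tag{2}$$

The maximum is over probability vectors and is attained at $\pi_j\propto w_je^{\kappa u_j/s}$. Note that $\|u\|_{w,\kappa}\le s$ if and only if $\Xi(u,s)\le s$.

**Table 1: Main notation**

| Notation | Description |
|---|---|
| $\zeta$ | a rational accuracy parameter in $(0,1/40]$ |
| $\lambda$ | a guess for $\mathrm{OPT}_t$ |
| $S,\ R$ | a partial solution and its deficit $R=\lambda-f(S)$ |
| $T$ | the maximum number of increments in a solution |
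| $g,\ \eta$ | the gain required of an increment and the bound on its norm |
| $M$ | the maximum number of rounds at a node of MixWindow |

## 4 The Near-Linear Time Algorithm

Section 4.1 describes SplitWindow, together with two components that MixWindow will reuse. Section 4.2 analyzes them.

### 4.1 The Algorithmic Description

**The subroutine Fit.** Fit receives a monotone submodular function $h$ with $h(\emptyset)=0$, and is fed elements one at a time. It looks for a set $Z$ with $h(Z)\ge g>0$ and $\|c(Z)\|_{w,\kappa}\le\eta$. The parameter $L$ is as in (1).

Fit works in phases. The numbers $s,G,D$ stay fixed during a phase, while the following prices change with $Z$:

$$y_j=\frac{w_je^{\kappa c_j(Z)/s}}{GD},\qquad \mathrm{price}(v)=\frac s\kappa\sum_jy_j\big(e^{\kappa c_j(v)/s}-1\big).$$

```
Algorithm 1  Fit(h, g, η, w, κ, L)
 1: Z ← ∅;  s ← ζη;  Δ ← ζ²η/L;  μ ← g/((1−3ζ)η)
 2: loop                                       (one phase)
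 3:   s ← s + Δ;  paid ← 0
 4:   G ← Σ_j w_j exp(κ c_j(Z)/s)
 5:   π_j ← w_j exp(κ c_j(Z)/s)/G;  D ← 1 + KL(π‖w)/κ
 6:   for each v fed so far, and then each v as it is fed, do
 7:     if h({v}) ≥ g then return {v}
 8:     if h({v} | Z) > μ·price(v) then
 9:       paid ← paid + price(v);  Z ← Z ∪ {v}
10:       if h(Z) ≥ g then return Z
11:       if paid ≥ (1−ζ)Δ then start the next phase
```

A run is *waiting* if, in its current phase, it has examined every element fed so far without returning. We feed it another element only when it is waiting.

**Epochs and nodes.** We divide time into *epochs* $(t_0,t_0+W]$, where $t_0$ is a multiple of $W$. During an epoch, $v_i$ is *old* if $i\le t_0$ and *new* otherwise. New elements do not expire within the epoch.

For each epoch and each guess $\lambda=(1+\zeta)^i\in[1,W\theta]$, we maintain a path of *nodes*. Each node holds a set $S$, and the root holds $\emptyset$. A node is a *leaf* if it has depth $T$ or if $f(S)\ge\lambda$. Any other node searches for an *increment* $Z$ of active elements. When it finds one, it creates a child holding $S\cup Z$, which starts work at once.

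When an element of $Z$ expires, the child and its descendants are removed and the parent resumes its search. At each time we let all paths grow as far as they can. We then return the best current leaf over all guesses, or $\emptyset$ if there is none.

**SplitWindow.** Let $w$ be uniform, and set

$$\kappa=\lceil\zeta^{-1}\ln d\rceil,\qquad L=(1+\zeta)\kappa,\qquad T=\lceil1/\zeta\rceil,\qquad \eta=\frac1{(1+\zeta)T}.$$

A non-leaf node uses $h=f(\cdot\mid S)$ and $g=(1-7\zeta)\eta R/2$ in two runs of Fit.

1. The first run is fed the active old elements, from newest to oldest. If it returns a set, that set is the first increment.
2. The second run starts when that increment expires, or immediately if there is none. It is fed all new elements, including later arrivals. If it returns a set, that set is the second and last increment.

### 4.2 Theoretical Analysis

We first show that a waiting run of Fit certifies that no good increment is available (Lemma 1). We then convert gains per node into a ratio (Lemma 2) and combine the two facts (Theorem 1).

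**Lemma 1.** *Suppose $\delta\le\zeta^3\eta/(2L)$. Then Fit has at most $L/\zeta^2$ phases, and the following hold.*

*(a) A returned set $Z$ satisfies $\|c(Z)\|_{w,\kappa}\le\eta$ and $g\le h(Z)<g+\max_{v\in Z}h(\{v\})$.*

*(b) If Fit is waiting, every fed element $v$ has $h(\{v\})<g$, and every random set $Q$ of fed elements satisfies*

$$\mathbb E\,h(Q)<g\Big(1+\frac{1+6\zeta}\eta\,\|\mathbb E\,c(Q)\|_{w,\kappa}\Big).$$

*Proof.* We omit the subscripts of the norm and begin with the prices.

At the start of a phase, $y=\pi/D$. For any nonzero $u\ge0$, Equation (2) with $s=\|u\|$ gives $\langle\pi,u\rangle\le D\|u\|$. During the phase each $y_j$ only grows, and the total growth is exactly $(\kappa/s)\cdot\mathrm{paid}$. While $\mathrm{paid}\le\Delta$, this is at most $\zeta\kappa/L$. By (1),

$$\langle y,u\rangle\le(1+\zeta)\|u\|\quad\text{for all }u\ge0.\tag{3}$$

Since $\kappa\delta/s\le\zeta$, we also have

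$$\mathrm{price}(v)\le(1+\zeta)\langle y,c(v)\rangle.\tag{4}$$

Each price is therefore at most $2\delta\le\zeta\Delta$. By Line 11 and induction, $\mathrm{paid}\le\Delta$ always holds.

Next we show that $\Xi(c(Z),s)\le s$ throughout. It holds initially. Apply (2) at $s-\Delta$ to the vector $\pi$ of Line 5. This shows that Line 3 lowers $\Xi$ by at least $\Delta(D-1)$. By $\ln(1+x)\le x$, the insertions of the phase raise $\Xi$ by at most $D\cdot\mathrm{paid}\le D\Delta$. So $\Xi$ grows by at most $\Delta$ while $s$ grows by $\Delta$. Hence $\|c(Z)\|\le s$.

If phase $q$ starts, then $\mu(q-1)(1-\zeta)\Delta\le h(Z)<g$, so $(q-1)\Delta<(1-2\zeta)\eta$. Thus $s=\zeta\eta+q\Delta\le\eta$. This bounds both the number of phases and the norm of $Z$. A singleton returned in Line 7 has norm at most $\delta\le\eta$. The value bounds in (a) follow from the stopping rules and submodularity.

For (b), the claim on singletons follows from Line 7. Within a phase, prices only rise and marginal gains only fall. A waiting run therefore has $h(\{v\}\mid Z)\le\mu\cdot\mathrm{price}(v)$ for every fed $v$. Submodularity, (3) and (4) give

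$$\mathbb E\,h(Q)\le h(Z)+\mu(1+\zeta)^2\|\mathbb E\,c(Q)\|.$$

Finally, $h(Z)<g$ and $(1+\zeta)^2/(1-3\zeta)\le1+6\zeta$. ∎

The proof tolerates rounding each price up by a factor of at most $1+\zeta/3$, so polylogarithmic precision suffices. In all our uses, the knapsacks untouched by $S\cup Z$ have equal weights and can be handled together. A phase thus takes work near-linear in the size of the elements received since time $t_0-W$.

**Lemma 2.** *Suppose that all leaves are feasible and that every increment satisfies $f(Z\mid S)\ge\gamma R$. Suppose also that, whenever $\mathrm{OPT}_t\ge\lambda$, every non-leaf node for guess $\lambda$ has a child once time $t$ has been processed. Then the ratio is at least $(1-e^{-\gamma T})/(1+\zeta)$.*

*Proof.* If $\mathrm{OPT}_t>0$, some guess satisfies $\lambda\le\mathrm{OPT}_t\le(1+\zeta)\lambda$, and its path ends in a leaf. Each increment multiplies the deficit by at most $1-\gamma$. The leaf therefore has value at least $(1-e^{-\gamma T})\lambda$. ∎

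**Theorem 1.** *There is an absolute constant $c>0$ such that, for $\varepsilon\in(0,1)$ and $\delta\le c\,\varepsilon^5/\ln d$, SplitWindow with a suitable $\zeta=\Theta(\varepsilon)$ has ratio $1-1/\sqrt e-\varepsilon$ and overhead $2^{O(1/\varepsilon)}\mathrm{polylog}(dW\theta)$.*

*Proof.* The bound on $\delta$ makes Lemma 1 applicable. By (1), an increment costs at most $(1+\zeta)\eta=1/T$ in each knapsack, so all leaves are feasible.

Let $O\subseteq A_t$ be feasible with $f(O)\ge\lambda$, and suppose a non-leaf node has no child. Its second run is waiting and has been fed all new elements of $A_t$. Its first run either never returned or returned a set containing an element that has expired. In both cases the first run was waiting at some moment when it had been fed all old elements of $A_t$.

The old and new parts of $O$ each have norm at most 1. By Lemma 1(b) and $\eta\le\zeta$, each has $h$-value less than

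$$(1-7\zeta)(\eta+1+6\zeta)R/2\le R/2.$$

This contradicts $h(O)\ge R$. Lemma 2 now applies with $\gamma T\ge(1-8\zeta)/2$.

Each node creates at most two children, so there are fewer than $2^{T+1}$ nodes per epoch and guess. Each node runs $O(L/\zeta^2)$ phases, and each element is used in at most two epochs. This gives the overhead. ∎

## 5 The Trade-off Algorithm

To beat SplitWindow, an increment must combine old and new elements whose costs complement each other. Such combinations can be short-lived. We show that a long sequence of short-lived combinations always contains the material for a longer-lived one. MixWindow, described in Section 5.1 and analyzed in Section 5.2, exploits this fact.

### 5.1 The Algorithmic Description

MixWindow uses the epochs, guesses and nodes of Section 4.1. Its parameters are

$$\kappa=\Big\lceil\frac{\ln(160/\zeta)}\zeta\Big\rceil,\qquad M=\big\lceil6e^{\kappa/(1-\zeta)}\big\rceil,\qquad T=\Big\lceil\frac{2M}{\zeta^2}\Big\rceil+\Big\lceil\frac{\beta\ln d}{(1-\beta)\ln M}\Big\rceil,$$

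$$\eta=\frac1{T+\lceil(\ln d)/\kappa\rceil},\qquad\hat\eta=\frac\eta\zeta,\qquad L=\frac\kappa\zeta+\frac\kappa\eta.$$

The numbers $\kappa$ and $M$ do not depend on $d$. A node holding $S$ uses the probability vector $w_j\propto e^{\kappa c_j(S)/\eta}$ and the targets

$$g=(1-20\zeta)\eta R,\qquad\hat g=(1-8\zeta)\hat\eta R.$$

The node alternates between two runs of Fit. The *builder* scans the window backwards, so that it finds a long-lived increment. When the node has no increment, the *detector* reads the stream forwards and decides when another attempt is justified. The detector ignores expiry. Its output, called a *witness*, is never used as an increment.

```
Algorithm 2  A non-leaf node of MixWindow holding S
1: for i = 1, 2, ... do                        (round i)
2:   t_i ← the current time
3:   Builder: feed the window, from newest to oldest, to
        Fit(f(·|S), g, η, w, κ, L)
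4:   if it returns a set Z then
5:     create the child S ∪ Z; wait until an element of Z expires
6:   t'_i ← the current time
7:   Detector: feed the window, and then each later arrival, to
        Fit(f(·|S ∪ P_1 ∪ ... ∪ P_{i−1}), ĝ, η/ζ, w, κ/ζ, L)
     until it returns a witness P_i
```

### 5.2 Theoretical Analysis

The main task is to bound the number of rounds. Lemma 3 shows that the past and future of a bounded sequence have nearly equal weighted averages at most positions. Lemma 4 applies this to the costs and values of the witnesses. Lemma 5 deduces that a node has at most $M$ rounds, and Theorem 2 follows.

Let $U$ be a random variable on $[1,M/4]$ with density $u/(\Lambda(1+u^2))$, where

$$\Lambda=\frac12\ln\frac{1+M^2/16}2\ge\ln\frac M6\ge\frac\kappa{1-\zeta}.$$

For $a\in[0,1]^M$ and $x\in(M/4,3M/4)$, define the *drift*

$$\mathrm{dr}_x(a)=\mathbb E\,a_{\lceil x+U\rceil}-\mathbb E\,a_{\lceil x-U\rceil}.$$

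**Lemma 3.** *For every $a\in[0,1]^M$ and uniformly random $x\in(M/4,3M/4)$, we have $\mathbb E_x\,e^{\kappa\,\mathrm{dr}_x(a)}\le80/\zeta$.*

*Proof.* Put $a(y)=a_{\lceil y\rceil}$ on $(0,M]$ and $a(y)=0$ elsewhere. The function

$$H(z)=\int_0^M\frac{a(y)}{y-z}\,dy$$

is analytic in the upper half-plane. Since $0\le a\le1$, its imaginary part lies in $[0,\pi]$. Hence

$$\Phi(z)=\operatorname{Re}\exp\big((1-\zeta)(H(z)-\mathrm i\pi/2)\big)$$

is harmonic and is bounded on $\operatorname{Im}z\ge1$. As $\cos((1-\zeta)\pi/2)\ge\zeta$, it satisfies $\Phi(z)\ge\zeta e^{(1-\zeta)\operatorname{Re}H(z)}$.

At $z_0=M/2+\mathrm i(M+1)$ we have $|H(z_0)|\le1$. The Poisson formula for the half-plane $\operatorname{Im}z\ge1$ gives

$$e\ge\Phi(z_0)=\int_{\mathbb R}\frac{M\,\Phi(x+\mathrm i)}{\pi((x-M/2)^2+M^2)}\,dx\ge\frac{8\zeta}{17\pi}\,\mathbb E_x\,e^{(1-\zeta)\operatorname{Re}H(x+\mathrm i)}.$$

On the other hand,

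$$\operatorname{Re}H(x+\mathrm i)=\int_0^\infty\frac{u\,(a(x+u)-a(x-u))}{1+u^2}\,du\ge\Lambda\,\mathrm{dr}_x(a)-\tfrac12\ln2-\ln3.$$

The two error terms come from $u<1$ and from $M/4<u<3M/4$. For larger $u$ the integrand is nonnegative. Therefore

$$\mathbb E_x\,e^{(1-\zeta)\Lambda\,\mathrm{dr}_x(a)}\le3\sqrt2\cdot\frac{17\pi e}{8\zeta}<\frac{80}\zeta.$$

Jensen's inequality and $\kappa\le(1-\zeta)\Lambda$ finish the proof. ∎

**Lemma 4.** *For $i\in[M]$, let $\sigma_i\in[0,1]$, and let $\ell_i,r_i\in\mathbb R^d_{\ge0}$ satisfy $\|\ell_i+r_i\|_{w,\kappa/\zeta}\le1$. Then there are a fixed index $m$ and random indices $I,I'\in[M]$ with $I'<m<I$ such that*

$$\mathbb E[\sigma_I+1-\sigma_{I'}]\ge1-\zeta\qquad\text{and}\qquad\|\mathbb E[\ell_I+r_{I'}]\|_{w,\kappa}\le1+3\zeta.$$

*Proof.* Coordinatewise, let $a_i=\min(\ell_i,1)$ and $o_i=\max(\ell_i+r_i-1,0)$. Then $\ell_i\le a_i+o_i$ and $r_i\le1-a_i+o_i$. The hypothesis gives $\sum_jw_je^{\kappa o_{ij}/\zeta}\le2\le e^\kappa$, so $\|o_i\|_{w,\kappa}\le\zeta$.

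Apply Lemma 3 to $1-\sigma$ and to each sequence $a^{(j)}=(a_{ij})_{i\in[M]}$. By averaging, some $x$ satisfies

$$e^{\kappa\,\mathrm{dr}_x(1-\sigma)}+\sum_jw_je^{\kappa\,\mathrm{dr}_x(a^{(j)})}\le160/\zeta\le e^{\zeta\kappa}.$$

Take $m=\lceil x\rceil$, $I=\lceil x+U\rceil$ and $I'=\lceil x-U\rceil$. Then

$$\mathbb E[\sigma_I+1-\sigma_{I'}]=1-\mathrm{dr}_x(1-\sigma)\ge1-\zeta.$$

The nonnegative vector $u=\mathbb E[a_I+1-a_{I'}]$ satisfies $\sum_jw_je^{\kappa u_j}\le e^{(1+\zeta)\kappa}$. By Jensen's inequality, $\|u\|_{w,\kappa}\le1+\zeta$. Adding $\mathbb E\,o_I$ and $\mathbb E\,o_{I'}$ raises the norm by at most $2\zeta$. ∎

From now on assume $\delta\le\zeta^3\eta/(2L)$. We claim that a node at depth $q\le T$ satisfies

$$\sum_je^{\kappa c_j(S)/\eta}\le d\,e^{\kappa q}\le e^{\kappa/\eta}.\tag{5}$$

This holds at the root. If it holds at a node, then $\min_jw_j\ge e^{-\kappa/\eta}$, so Lemma 1 applies to both the builder and the detector. Every increment then has $\sum_jw_je^{\kappa c_j(Z)/\eta}\le e^\kappa$, which gives (5) for the child. In particular, every node holds a feasible set.

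**Lemma 5.** *A node starts at most $M$ rounds. If $\mathrm{OPT}_t\ge\lambda$, every non-leaf node has a child once time $t$ has been processed.*

*Proof.* For each round $m$ whose detector has started, let

$$J_m=\{v_i:\ t'_m-W<i\le t_m\}.$$

The builder of round $m$ was waiting after it had been fed $J_m$. Indeed, either it never returned and $t'_m=t_m$, or it went on to use the older element $v_{t'_m-W}$. So Lemma 1(b) applies to $J_m$.

Split each witness into its old and new parts. Since $t_0<t_1\le t'_1\le t_2\le\dots\le t_0+W$, we have

$$P_i^{\rm old}\subseteq J_m\ \text{ for }m\le i,\qquad P_i^{\rm new}\subseteq J_m\ \text{ for }m>i.\tag{6}$$

Write $S_i=S\cup P_1\cup\dots\cup P_{i-1}$.

*The number of rounds.* Suppose that witnesses $P_1,\dots,P_M$ have been returned. Apply Lemma 4 to

$$\ell_i=\frac{c(P_i^{\rm old})}{\hat\eta},\qquad r_i=\frac{c(P_i^{\rm new})}{\hat\eta},\qquad\sigma_i=\min\Big(1,\frac{f(P_i^{\rm old}\mid S_i)}{\hat g}\Big).$$

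By (6), the random set $Q=P_I^{\rm old}\cup P_{I'}^{\rm new}$ lies in $J_m$. Since $f(P_i\mid S_i)\ge\hat g$, submodularity gives $f(P_i^{\rm new}\mid S)\ge(1-\sigma_i)\hat g$. Since $P_{I'}\subseteq S_I$, it also gives

$$f(Q\mid S)\ge f(P_{I'}^{\rm new}\mid S)+f(P_I^{\rm old}\mid S_I)\ge(1-\sigma_{I'}+\sigma_I)\hat g.$$

Hence $\mathbb Ef(Q\mid S)\ge(1-9\zeta)\hat\eta R$. However, $\|\mathbb E\,c(Q)\|_{w,\kappa}\le(1+3\zeta)\hat\eta$, so Lemma 1(b) yields

$$\mathbb Ef(Q\mid S)<g\Big(1+\frac{(1+6\zeta)(1+3\zeta)}\zeta\Big)\le(1-20\zeta)(1+11\zeta)\hat\eta R\le(1-9\zeta)\hat\eta R.$$

This is a contradiction. So there are fewer than $M$ witnesses, and at most $M$ rounds.

*Existence of a child.* Let $O\subseteq A_t$ be feasible with $f(O)\ge\lambda$, and suppose a non-leaf node has no child. Then the detector of some round $m\le M$ is waiting and has been fed all of $A_t$.

For $i<m$, (6) gives $P_i\subseteq J_i\cup J_{i+1}$. By Lemma 1(b), every $v\in P_i$ has $f(\{v\}\mid S)<g\le\hat g$. Lemma 1(a) then gives $f(P_i\mid S_i)<2\hat g$. As $2M\hat\eta\le\zeta$, we obtain $f(S_m)\le f(S)+\zeta R$, and so $f(O\mid S_m)\ge(1-\zeta)R$.

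But Lemma 1(b), applied to the waiting detector, gives

$$f(O\mid S_m)<(1-8\zeta)(\hat\eta+1+6\zeta)R\le(1-\zeta)R,$$

a contradiction. ∎

**Theorem 2.** *Fix $\beta\in(1/2,1)$ and $\varepsilon>0$. There is $c_{\beta,\varepsilon}>0$ such that, for $\delta\le c_{\beta,\varepsilon}/\ln^2d$, MixWindow with a suitable $\zeta$ has ratio $1-e^{-\beta}-\varepsilon$ and overhead $\tilde O(d^{\beta/(1-\beta)})$. It returns $\tilde O(d^{\beta/(1-\beta)})$ distinct sets in any $W$ consecutive steps.*

*Proof.* For fixed $\beta$ and $\zeta$, both $1/\eta$ and $L$ are $O(\log d)$. A small enough $c_{\beta,\varepsilon}$ therefore ensures $\delta\le\zeta^3\eta/(2L)$.

We have $\ln M\le\kappa/(1-\zeta)+\ln7\le(1+3\zeta)\kappa$ and $T\ge1/\zeta$. Thus

$$T\eta\ge\frac1{1+\zeta}\cdot\frac{\kappa T}{\kappa T+\ln d}\ge\frac\beta{(1+\zeta)(1+3\zeta)}\ge(1-4\zeta)\beta.$$

By (5) and Lemma 5, Lemma 2 applies with $\gamma T\ge(1-24\zeta)\beta$. This gives the ratio when $\zeta$ is a small multiple of $\varepsilon$.

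Each node creates at most $M$ children. The number of nodes per epoch and guess is therefore at most

$$2M^T\le2M^{\lceil2M/\zeta^2\rceil+1}\,d^{\beta/(1-\beta)}.$$

Each node runs Fit at most $2M$ times, with $O(\log d)$ phases per run. Every nonempty output is held by one of these nodes. Both remaining claims follow. ∎

### 5.3 Discussion

In an append-only stream of known length, all elements can be treated as new. SplitWindow then needs only its second run, and the proof of Theorem 1 goes through with $g$ doubled. This gives ratio $1-1/e-\varepsilon$ with polylogarithmic overhead, under the same bound on $\delta$. The lower bounds below are therefore caused by expiry.

Both algorithms store the last $2W$ elements, and the detector may evaluate $f$ on recently expired ones. The constant hidden in Theorem 2 is doubly exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$, so that theorem concerns the asymptotic dependence on $d$.

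## 6 Lower Bounds

Section 6.1 reduces our task to constructing linear packing programs. Section 6.2 gives two gadgets, and Section 6.3 assembles them. All streams in this section have $\delta\le\log_2^{-3}d$ and $\theta=O(1)$, and their feasible sets have $O(\log^3d)$ elements. For large $d$ they satisfy the assumptions of Theorems 1 and 2.

### 6.1 From Packing Programs to Streams

A *timed program* has $d-1$ rows, an ordered set of stages, and a set of columns. A column has a cost vector in $[0,1]^{d-1}$ and a positive value. It is *alive* during either a prefix or a suffix of the stages. A *solution* at a stage is a nonnegative combination of living columns with cost at most 1 in every row.

A stage is *rich* if some set of at most $b$ living columns is a solution of value exactly $\rho$. Here $b$, $\rho$ and the finite set of rational column values are constants.

**Lemma 6.** *Fix $0<\beta'<\beta<1$. For large $d$, a timed program can be converted into a stream of length at most $2W$, whose size is larger by a factor $O(\log^3d)$ and whose function calls can be answered in polylogarithmic time. Each stage corresponds to a time, and:*

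*(a) every feasible subset $S$ of the window at that time induces a solution $x(S)$ at that stage, where $x(S)$ depends only on $S$;*

*(b) if an algorithm has ratio $1-e^{-\beta}$ and makes $d^{O(1)}$ function calls, then at each rich stage its output induces a solution of value greater than $\beta'\rho$ with probability at least $0.6$.*

*Proof.* Let $K=\lceil\log_2^3d\rceil$ and $m=\lceil2\zeta^{-1}\ln(1/\zeta)\rceil$, for a small constant $\zeta$. Replace each column by $mK$ copies, each with $1/K$ of its cost. Add one knapsack in which every element costs $1/(bK)$. Let $x(S)$ count the copies of each column in $S$, divided by $K$.

Let $E_t$ contain the copies that die between stages $t$ and $t+1$, and let $B_t$ contain those born then. Pad the smaller of the two with worthless elements so that $|E_t|=|B_t|$. Let $C$ contain the copies that are always alive. The stream is

$$E_1,E_2,\dots,C,B_1,B_2,\dots,\qquad\text{with }W=|C|+\sum_t|E_t|.$$

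The window that ends just before $B_t$ contains exactly the copies alive at stage $t$, and the final window does so for the last stage. This proves (a).

Give each copy an integer weight $\omega$, equal to its column's value times a fixed common denominator. Padding has weight 0. Let $\Omega=\Theta(K)$ be the total weight that corresponds to a solution of value $\rho$, and put $q=1-1/\Omega$. The objective is

$$f(S)=\min\{1-\zeta,\ 1-q^{\omega(S)}\}.$$

Scaling by $\Omega$ puts its nonzero singleton values in $[1,O(1)]$. Function calls are answered by maintaining $\omega(S)$ for each set that the algorithm edits.

Fix a rich stage. For each column of its solution, choose $K$ of the $mK$ copies uniformly at random. The resulting set $O$ is feasible and has weight $\Omega$. With $k_0=\lfloor\zeta\Omega\rfloor$, define on the integers $0\le k\le\Omega$

$$\psi(k)=\begin{cases}q^k,&k\le k_0,\\ q^{k_0}\big(1-(k-k_0)/\Omega\big),&k\ge k_0,\end{cases}$$

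and let

$$f_O(S)=\min\big\{1-\zeta,\ 1-q^{\omega(S\setminus O)}\psi(\omega(S\cap O))\big\}.$$

The function $\psi$ is nonnegative, decreasing and convex. So the second term has nonnegative, nonincreasing marginal gains, and $f_O$ is monotone submodular. Also $\psi(k)\le q^k$ and $\psi(\Omega)\le\zeta$. Hence $f_O\ge f$ and $f_O(O)=1-\zeta$. For large $d$, the two functions agree on singletons.

Consider a fixed set $S$. If $\omega(S)\ge\Omega\ln(1/\zeta)$, both functions equal $1-\zeta$. Otherwise $\mathbb E\,\omega(S\cap O)\le\zeta\Omega/2$. Hoeffding's inequality for sampling without replacement [11] then gives $\omega(S\cap O)\le k_0$, and hence $f_O(S)=f(S)$, except with probability exponentially small in $K$.

Fix the algorithm's coins, and take a union bound over the queries and the output of its run on $f$. With probability $1-o(1)$, its run on $f_O$ is the same and the output has the same value under both functions. Averaging over the coins, the output $S$ on $f$ satisfies

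$$1-q^{\omega(S)}\ge(1-e^{-\beta})(1-\zeta)$$

with probability at least $2/3-o(1)$. For small $\zeta$ and large $d$, this implies $\omega(S)>\beta'\Omega$. ∎

### 6.2 Two Gadgets

The first gadget is the construction of [1, 2]. We include its proof for completeness.

**Lemma 7.** *Fix $\zeta$ and a CNF formula with $n$ variables and $O(n)$ clauses. There is a universe $\mathcal U$ of size $2^{o(n)}$ with the following property. For each partial assignment $x$, one can compute in time $2^{o(n)}$ a nonempty set $Y(x)\subseteq\mathcal U$ and a family $\mathcal X(x)$ of subsets of $\mathcal U$. Whenever $x$ and $x'$ assign complementary sets of variables:*

*(a) if $(x,x')$ satisfies the formula, some $X\in\mathcal X(x')$ is disjoint from $Y(x)$;*

*(b) otherwise, every $X\in\mathcal X(x')$ contains at least a $1-\zeta$ fraction of $Y(x)$.*

*Proof.* Arrange the clauses in a $q\times q$ array with $q=O(\sqrt n)$, treating empty cells as satisfied. Choose a prime $p\in[2q/\zeta,4q/\zeta]$. Let $F_{x,j}$ be the polynomial over $\mathbb F_p$ of degree less than $q$ whose value at $i\in[q]$ is 0 if $x$ satisfies clause $(i,j)$, and 1 otherwise. Then $\Psi=\sum_jF_{x,j}F_{x',j}$ vanishes on $[q]$ exactly when $(x,x')$ satisfies the formula.

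Let $\mathcal U=\mathbb F_p\times\mathbb F_p^q$ and $Y(x)=\{(z,(F_{x,j}(z))_j):z\in\mathbb F_p\}$. For each polynomial $\Gamma$ of degree less than $2q$ that vanishes on $[q]$, put into $\mathcal X(x')$ the set

$$\Big\{(z,u):\ \Gamma(z)\ne\sum_ju_jF_{x',j}(z)\Big\}.$$

It contains the point of $Y(x)$ indexed by $z$ exactly when $\Gamma(z)\ne\Psi(z)$. In case (a), take $\Gamma=\Psi$. In case (b), $\Gamma\neq\Psi$, so they agree at fewer than $2q\le\zeta p$ points. ∎

The second gadget encodes a long linear order in few rows.

**Lemma 8.** *Fix $\zeta$ and a rational $\tau=k_1/k_2\in(0,1]$. For $N=Q^{k_2}$ with $Q$ an integer, there are a set of $N^{\tau+o(1)}$ rows, vectors $a_1,\dots,a_N$ with entries in $[0,1]$, and probability vectors $y_1,\dots,y_N$ on these rows such that $\langle a_t,y_t\rangle=1/2$ and*

$$\langle a_s,y_t\rangle\ge\frac{1+\tau-\zeta}2\ \text{ for }t<s,\qquad\langle1-a_s,y_t\rangle\ge\frac{1+\tau-\zeta}2\ \text{ for }t>s.$$

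*Proof.* Identify the indices with strings of $k_2$ digits in base $Q$, in lexicographic order. Let $I$ be a set of $k_1$ positions, and let $p$ be one of the first $\lceil\zeta^{-1}\log_2N\rceil$ primes. The *signature* of $t$ lists, for each $i\in I$, the digit $t_i$ and the residue modulo $p$ of the prefix $t_{<i}$.

A row consists of $I$, $p$ and a possible signature. There are $Q^{k_1+o(1)}$ rows. The vector $y_t$ chooses $I$ and $p$ uniformly and takes the signature of $t$.

To define $a_s$ on a row, find the first position in $I$ at which the row differs from the signature of $s$. If there is one and the residues agree there, set the entry to 1 when the row's digit is smaller and to 0 when it is larger. In all other cases set it to $1/2$. Clearly $\langle a_t,y_t\rangle=1/2$.

Suppose $t<s$, and let $i$ be their first differing position. With probability $\tau$ we have $i\in I$, and the entry is 1. Otherwise the entry is $1/2$, unless the two prefixes at the next position of $I$ agree modulo $p$. These prefixes are distinct integers below $N$, so this has conditional probability at most $\zeta$. Thus

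$$\langle a_s,y_t\rangle\ge\tau+(1-\tau)(1-\zeta)/2\ge(1+\tau-\zeta)/2.$$

The case $t>s$ is symmetric. ∎

### 6.3 The Results

We bound the value of solutions by weak duality. Given nonnegative row weights, the *price* of a column is its weighted cost. If every living column has price at least $1-\zeta$ times its value, then every solution has value at most the total weight divided by $1-\zeta$.

**Theorem 3.** *Assume randomized SETH. For every $\beta\in(1/2,1)$ there is $\alpha>0$ such that no algorithm has ratio $1-e^{-\beta}$ and overhead $O((dW)^\alpha)$, even when $\delta\le\log_2^{-3}d$ and $\theta=O(1)$.*

*Proof.* Choose an integer $r\ge1$ and $\zeta$ such that

$$\beta':=\frac{r+1}{(1-\zeta)(2r+1)}<\beta.$$

Take a formula with $n$ variables and $O(n)$ clauses. After adding $O(1)$ variables, split the variables into $r+1$ blocks of sizes $n_i=2^{i-1}n_1$. The stages are the assignments $t=(t_1,\dots,t_r)$ to the first $r$ blocks, in lexicographic order. For $i\le r$, let $\mathcal X_i$ be the union of the families $\mathcal X(x')$ over all assignments $x'$ to blocks $i+1,\dots,r+1$.

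*Rows.* For $i\le r$, class $i$ has a row $(p,u)$ for each assignment $p$ to the first $i-1$ blocks and each $u\in\mathcal U$. Class $r+1$ has a row $p$ for each stage.

*Columns.* Every column has a prefix $s$ and comes in an old and a new version. The old version is alive while the corresponding prefix of the stage is at most $s$. The new version is alive while it is at least $s$.

Consider a row whose label $p$ is no longer than $s$, and compare $p$ with the prefix of $s$ of the same length. The row is *matched* if they are equal. It is *guarded* by the old version if $p$ is smaller, and by the new version if $p$ is larger. There are two kinds of columns, and all unlisted costs are zero.

- For each $i\le r$, each assignment $s$ to the first $i-1$ blocks, and each $X\in\mathcal X_i$, there is a *data column* of value $1/2$. In class $i$, it costs $1/2$ on matched rows with $u\in X$ and on all guarded rows.
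- For each stage $s$, there is a *query column* of value $(r+1)/2$. In each class $i\le r$, it costs $1/2$ on matched rows with $u\in Y(s_{\le i})$ and on all guarded rows. In class $r+1$, it costs $1/2$ on the matched row and 1 on guarded rows.

*Case 1: the formula is satisfiable.* Let $t$ be the stage given by a satisfying assignment. For each $i\le r$, Lemma 7 gives $X_i\in\mathcal X_i$ disjoint from $Y(t_{\le i})$. Take both versions of the query column $t$ and of each data column $(i,t_{<i},X_i)$.

In a class $i\le r$, a matched row has load at most 1 by disjointness. Any other row is guarded by one version of the data column and one version of the query column, so its load is 1. Every row of class $r+1$ also has load 1. Thus $t$ is rich, with $\rho=2r+1$ and $b=2r+2$.

*Case 2: the formula is unsatisfiable.* Fix a stage $t$. For each $i\le r$, spread weight 1 uniformly over the rows $(t_{<i},u)$ with $u\in Y(t_{\le i})$. Put weight 1 on row $t$ of class $r+1$. The total weight is $r+1$.

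For a living data column, the weighted rows of its class are all guarded or all matched. Its price is $1/2$ in the first case, and at least $(1-\zeta)/2$ in the second by Lemma 7.

The query columns with $s=t$ have price $(r+1)/2$. Now take a living query column whose prefix first differs from $t$ in block $m$. It pays $1/2$ in each class below $m$, where the weighted rows are matched and the sets $Y$ coincide. It pays $1/2$ in each of the classes $m+1,\dots,r$ and 1 in class $r+1$, where the weighted rows are guarded. Its price is at least $(r-1)/2+1=(r+1)/2$.

So every solution at every stage has value at most $(r+1)/(1-\zeta)=\beta'\rho$.

*Running time.* Call the query columns level $r+1$, and the data columns of class $i$ level $i$. Level $i$ has at most $2^{n-n_i+o(n)}$ columns, each with at most $2^{n_1+\dots+n_{i-1}+o(n)}$ nonzero costs. Since $n_i-(n_1+\dots+n_{i-1})=n_1$, the program can be written in time $2^{n-n_1+o(n)}$. Moreover, $\log d=\Theta(n)$, and $d,W\le2^n$ for large $n$.

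Run the algorithm on the stream of Lemma 6, and accept if its output at some stage induces a solution of value greater than $\beta'\rho$. This decides satisfiability with one-sided error. For $\alpha=n_1/(4n)$ it takes time $2^{n-n_1/2+o(n)}$. The fraction $n_1/n=1/(2^{r+1}-1)$ depends only on $\beta$, so this contradicts SETH. ∎

**Theorem 4.** *Assume randomized SETH. For $\beta\in(2/3,1)$ and $\alpha<\frac\beta{1-\beta}-1$, no algorithm has ratio $1-e^{-\beta}$ and overhead $\tilde O(d^\alpha)$, even when $\delta\le\log_2^{-3}d$.*

*Proof.* We may assume $\alpha\ge0$. Choose a rational $\tau\le1$ with $\alpha<1/\tau<\frac\beta{1-\beta}-1$. Then $(1+\tau)/(1+2\tau)<\beta$, so for small $\zeta$,

$$\beta':=\frac{1+\tau}{(1-\zeta)(1+2\tau)}<\beta.$$

Pad the formula so that Lemma 8 applies with $N=2^{n/3}$. The stages are the assignments to the first $n/3$ variables. The rows are the points of $\mathcal U$ together with the rows of Lemma 8. There are three kinds of columns.

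| Column | Cost on $\mathcal U$ | Cost on the other rows | Value | Alive at |
|---|---|---|---|---|
| $X\in\mathcal X(x')$ | $\mathbf 1_X$ | $0$ | $\tau$ | all stages |
| old $s$ | $\frac12\mathbf 1_{Y(s)}$ | $a_s$ | $\frac{1+\tau}2$ | $t\le s$ |
| new $s$ | $\frac12\mathbf 1_{Y(s)}$ | $1-a_s$ | $\frac{1+\tau}2$ | $t\ge s$ |

Here $s$ ranges over the stages and $x'$ over the assignments to the remaining variables.

If $(t,x')$ satisfies the formula, take old $t$, new $t$, and a set $X$ disjoint from $Y(t)$. Stage $t$ is then rich, with $\rho=1+2\tau$.

If the formula is unsatisfiable, fix a stage $t$. Spread weight $\tau$ uniformly over $Y(t)$ and use $y_t$ on the other rows. Both columns with $s=t$ have price $(1+\tau)/2$. By Lemmas 7 and 8, every other living column has price at least $1-\zeta$ times its value. Hence every solution has value at most $(1+\tau)/(1-\zeta)=\beta'\rho$.

We have $d=2^{\tau n/3+o(n)}$, and the program can be written in time $2^{2n/3+o(n)}$. Lemma 6 therefore decides satisfiability in time $2^{(2+\alpha\tau)n/3+o(n)}$. Since $\alpha\tau<1$, this contradicts SETH. ∎

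**Corollary 1.** *Assume randomized SETH, fix $\varepsilon\in(0,1/10]$, and let costs be at most a sufficiently small constant, depending on $\varepsilon$, times $1/\log^2d$. The infimum of the exponents $\alpha$ for which ratio $1-1/e-\varepsilon$ is achievable with overhead $\tilde O(d^\alpha)$ lies between*

$$\frac1{\ln(1+e\varepsilon)}-2\qquad\text{and}\qquad\frac1{\ln(1+e\varepsilon)}-1.$$

*In particular, it equals $1/(e\varepsilon)\pm O(1)$.*

*Proof.* The ratio equals $1-e^{-\beta}$ for $\beta=1-\ln(1+e\varepsilon)>2/3$. Apply Theorem 4 with this $\beta$, and Theorem 2 with any slightly larger value. ∎

Finally, the bound of Theorem 2 on the number of solutions has exactly the right exponent.

**Theorem 5.** *Let $\beta\in(1/2,1)$ and $\alpha<\beta/(1-\beta)$. Consider any algorithm with ratio $1-e^{-\beta}$ and overhead polynomial in $d$ and $W$. For infinitely many $d$, there is a stream of length at most $2W$, with $W=d^{O(1)}$ and $\delta\le\log_2^{-3}d$, on which it returns at least $d^\alpha$ distinct sets in expectation.*

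*Proof.* Choose a rational $\tau\le1$ with $\alpha<1/\tau<\beta/(1-\beta)$, and choose $\zeta$ such that $\beta':=1/(1+\tau-\zeta)<\beta$. Use the $N$ indices of Lemma 8 as stages, and use its rows. For each even $s$, create a column of cost $a_s$ alive at $t\le s$ and a column of cost $1-a_s$ alive at $t\ge s$. Both have value $1/2$.

Every even stage is rich with $\rho=1$. At an odd stage $t$, the weights $y_t$ bound every solution by $\beta'$. A set contained in the windows of two different even stages is also contained in the window of an odd stage. Hence outputs of induced value greater than $\beta'$ at different even stages are distinct. By Lemma 6, their expected number is at least $0.6\lfloor N/2\rfloor=d^{1/\tau-o(1)}$. ∎

## 7 Conclusion

We studied the work needed for SMDK over sliding windows when costs are small and the window may be stored. Under randomized SETH, the optimal ratio for work near-linear in the sparse input is $1-1/\sqrt e$, whereas append-only streams allow ratios arbitrarily close to $1-1/e$. Coming within $\varepsilon$ of the batch ratio takes overhead $d^{1/(e\varepsilon)\pm O(1)}$. It remains open to close the gap between the exponents of Theorems 2 and 4, to find the exponent for $1/2<\beta\le2/3$, and to reduce the constants of MixWindow to a practical size.
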